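# On the number of local minima of the sparse possibilistic c-means algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many different clusters the sparse possibilistic c-means (SPCM) algorithm can report. For every choice of its parameters, the largest number of local minima of inverse-polynomial depth on $N$ points of $\mathbb R^l$ is $N^l$, up to logarithmic factors. On uniform noise, the expected number of local minima is asymptotic to an explicit multiple of $N^{l/2}$. Near a single cluster it tends to an explicit constant larger than one. The exact parameter range in which all interior fixed points are local minima is also found; outside it, an earlier convergence claim fails. Finally, the largest number of modes of an Epanechnikov density estimate is shown to be $\Theta(N^l)$ in every even dimension.

## I. Introduction

In possibilistic clustering [1], [2], the cluster representatives do not compete for the data points. Each one descends its own cost function, and its final position is reported as a cluster center. The possible outputs are therefore governed by the local minima of a function on the feature space. The method presumes that these minima are few and that they mark dense regions.

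The SPCM algorithm [3] adds an $\ell_p$ penalty to the cost function of [2], so that distant points receive zero weight. Its convergence was studied by Koutroumbas, Xenaki and Rontogiannis [4], who partition the feature space according to the set of *active* points. They assert that the fixed points of each active set are finitely many strict local minima, but they do not estimate their number.

Related results come from the study of mean shift. Huang, Fu and Sidiropoulos [5] characterize the modes of the Epanechnikov estimate, and Yamasaki and Tanaka [6] prove convergence for subanalytic kernels with Lipschitz gradient. Neither class contains SPCM. For Gaussian kernels, Wang [7] proved that the critical set is finite. Edelsbrunner, Fasy and Rote [8] obtain about $N^{1.26}$ modes from $N$ identical Gaussians in growing dimension. Améndola, Engström and Haase [9] obtain $\binom Nl+N$ modes, using a different covariance for each component. Spurious modes of compactly supported kernels on the line are studied in [10], and expected numbers of modes for smooth kernels in [11]. We know of no earlier determination of the worst-case exponent for a truncated kernel in dimension $l\ge2$.

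The main result of the present work is that this exponent is $l$. We also compute the expected number of minima on random data. In addition, we show that a parameter condition appearing in [4, Remark 5] is necessary and sufficient for all interior fixed points to be minima. The recommended parameters of SPCM violate this condition.

Section II reviews SPCM and Section III counts its local minima. Section IV treats the Epanechnikov kernel, and Section V concludes.

## II. The Sparse PCM (SPCM) algorithm

### A. The updating equations

Let $x_1,\dots,x_N\in\mathbb R^l$ be the data, with repetitions allowed. As in [4], we consider one representative $\theta$ and keep $\gamma,\lambda>0$ and $p\in(0,1)$ fixed. With $d_i=\|x_i-\theta\|^2$, the cost function is
$$J_{SPCM}(u,\theta)=\sum_{i=1}^N\big[u_id_i+\gamma(u_i\ln u_i-u_i)+\lambda u_i^p\big].$$
Put
$$u^{\min}=\Big(\frac{\lambda(1-p)}\gamma\Big)^{1/(1-p)},\qquad R^2=\frac\gamma{1-p}\Big(-\ln\frac{\lambda(1-p)}\gamma-p\Big),$$
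and assume $R^2>0$. For $0\le d\le R^2$, let $w(d)$ be the larger root of
$$d+\gamma\ln w+\lambda p\,w^{p-1}=0. \tag{1}$$
By [3], [4], a global minimizer over $u$ is given by $u_i=w(d_i)$ if $d_i\le R^2$ and $u_i=0$ otherwise. Moreover, $u^{\min}=w(R^2)\le w\le1$. One iteration replaces $\theta$ by $T(\theta)=\sum u_ix_i/\sum u_i$.

The *active set* is $S(\theta)=\{i:d_i\le R^2\}$. Initial points, fixed points and local minima are always understood to have a nonempty active set. The iteration preserves this property, because $T(\theta)$ minimizes the weighted mean of the squared distances.

By the implicit function theorem, $w$ is analytic near $[0,R^2]$, and
$$\chi(d):=-\frac{2d\,w'(d)}{w(d)}=\frac{2d}{\gamma-\lambda p(1-p)w(d)^{p-1}}.$$
Hence $w'<0$ and $\chi'>0$. The largest value of $\chi$ is
$$\kappa:=\chi(R^2)=\frac{2R^2}{(1-p)\gamma}.$$

### B. The reduced cost function

Let $\psi(z)=w(\|z\|^2)z$. Its Jacobian $D\psi(z)$ is symmetric, with eigenvalue $w(1-\chi)$ along $z$ and eigenvalue $w$ orthogonally to $z$. The radial profile $g(r)=w(r^2)r$ increases and then possibly decreases. So $\psi$ is at most two-to-one on the closed ball $B_R$.

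For a nonempty index set $S$, let $I_S=\bigcap_{i\in S}(x_i+B_R)$. The functions
$$J_S(\theta)=-\sum_{i\in S}\int_{d_i}^{R^2}w,\qquad V_S(\theta)=\sum_{i\in S}\psi(x_i-\theta),\qquad A_S(\theta)=\sum_{i\in S}D\psi(x_i-\theta)$$
are analytic near $I_S$, with $\nabla J_S=-2V_S$ and $\nabla^2J_S=2A_S$. We omit the subscript when $S=S(\theta)$.

The minimized $i$th term of $J_{SPCM}$ has derivative $w$ in $d_i$ and vanishes at $d_i=R^2$. Thus $J(\theta)=\min_uJ_{SPCM}(u,\theta)$. Alternating minimization gives
$$T(\theta)-\theta=\frac{V(\theta)}{\sum u_i},\qquad J(T(\theta))\le J(\theta)-\frac{\|V(\theta)\|^2}{\sum u_i}. \tag{2}$$

We count the local minima of $J$. Near any $\theta$ we have $J\le J_{S(\theta)}$, with equality at $\theta$. Every local minimum is therefore a zero of $V$, that is, a fixed point.

A fixed point is *interior* if no $d_i$ equals $R^2$. It is a *regular minimum* if, in addition, $A\succ0$. A regular minimum gives a strict local minimum of $J_{SPCM}$. It attracts the iteration at a linear rate, since $DT=I-A/\sum u_i$ has its spectrum in $[0,1)$.

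Classically, $N$ spheres divide $\mathbb R^l$ into at most $2\sum_{j\le l}\binom{N-1}j$ regions. After a slight increase of $R$, every active set occurs on an open region. The number of nonempty active sets is thus at most
$$\mathcal C(N,l):=2\sum_{j=0}^l\binom{N-1}j-1=O(N^l). \tag{3}$$
Constants may depend on $l,\gamma,\lambda,p$, but never on $N$.

## III. Counting the local minima of SPCM

A *well of depth $\Delta$* is a compact set $D$ with $\min_{\partial D}J\ge\min_DJ+\Delta$. Disjoint wells contain different local minima. Let $W(N,\Delta)$ be the largest number of disjoint wells of depth $\Delta$, over all data sets of size $N$ in $\mathbb R^l$. We establish four facts.

- **(A)** There are finitely many fixed points, and the iteration always converges.
- **(B)** For inverse-polynomial $\Delta\le R^2/N$, $W(N,\Delta)$ equals $N^l$ up to logarithmic factors.
- **(C)** All interior fixed points of all data sets are minima if and only if $\kappa\le1$.
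- **(D)** On random data, the expected number of minima has explicit asymptotics.

### 1) Proof of item (A)

The next lemma adapts Wang's transcendence argument [7] to the implicit weights (1).

*Lemma 1:* Each $V_S$ has finitely many zeros in $I_S$.

*Proof:* Otherwise the zeros accumulate, and analytic curve selection gives a nonconstant analytic arc $\theta(t)$ of zeros. Along this arc put $y_i=\ln w(d_i)$, and consider the field
$$\mathbb F=\mathbb R\big(e^{y_i},e^{(p-1)y_i}:i\in S\big).$$
Since $\theta=\sum e^{y_i}x_i/\sum e^{y_i}$, this field contains the coordinates of $\theta$, and hence every $d_i$. By (1), it also contains every $y_i$ and $(p-1)y_i$.

Let $r$ be the dimension over $\mathbb Q$ of the span of these last functions, modulo constants. Then $r\ge1$, because $\theta$ is nonconstant. The field $\mathbb F$ is algebraic over a field generated by $r$ exponentials, so its transcendence degree is at most $r$. This contradicts Theorem A1 in the Appendix. Q.E.D.

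*Theorem 1:* For every data set, SPCM has finitely many fixed points. From every initial point it converges to a zero of $V_S$ in $I_S$, where $S$ is an active set that occurs infinitely often.

*Proof:* By (2), each step lowers the bounded function $J$ by at least $u^{\min}$ times its squared length. The steps therefore tend to zero, and the bounded sequence of iterates has a connected set of limit points. Passing to subsequences with constant active set shows that each limit point is a zero of the stated kind. Lemma 1 completes the proof. Q.E.D.

### 2) Proof of item (B)

Rescale so that $R=1$. For Lebesgue measure as data, $V$ would vanish identically. Discretizing a uniform measure to create modes is a known idea; it is used with Gaussian lattices in [12]. Here we first concentrate the measure on a few rays and then discretize each ray. The error of a ray is a sawtooth function of bounded size, and $l$ such functions create a full grid of wells.

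For a unit vector $a$ and $\|\theta\|\le\frac12$, the point $ta$, $t\ge0$, is active exactly when
$$t\le s(\theta,a):=a^T\theta+\sqrt{1-\|\theta\|^2+(a^T\theta)^2}.$$
Put $\sigma(\theta,a)=s(\theta,a)^l$ and
$$P(\theta,a)=\int_0^{s(\theta,a)}\psi(ta-\theta)\,l\,t^{l-1}dt=\int_0^{\sigma(\theta,a)}\psi(v^{1/l}a-\theta)\,dv.$$

*Lemma 2:* There is $\delta_0>0$ with the following property. For every $k\ge1$ there are $M=O(k^{l-1})$ unit vectors $a_j$, and weights $\omega_j>0$ of sum one, such that
$$\Big\|\sum_{j=1}^M\omega_jP(\theta,a_j)\Big\|=O(2^{-k})\qquad\text{for }\|\theta\|\le\delta_0.$$
Moreover, $a_j=e_j$ and $\omega_j=1/M$ for $j\le l$.

*Proof:* In polar coordinates, the spherical mean of $P(\theta,\cdot)$ is a multiple of $\int_{B_1}\psi$, which is zero.

Substitute $t=s\tau$ with $0\le\tau\le1$. The argument of $w$ becomes $\tau^2+O(\|\theta\|)$, also for small complex $\theta$. So $P(\cdot,a)$ is holomorphic and bounded on a complex ball of some radius $2\delta_0$, uniformly in $a$.

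We can write $P=\alpha a+\beta\theta$, where $\alpha$ and $\beta$ are analytic functions of $(a^T\theta,\theta^T\theta)$. The Taylor term of degree $i$ in $\theta$ is therefore a polynomial in $a$ of degree at most $i+1$. It has spherical mean zero, and it is $O(2^{-i})$ for $\|\theta\|\le\delta_0$. Hence every positive cubature rule that is exact up to degree $k+1$ satisfies the estimate.

By Carathéodory's theorem there is such a rule with $M_0=O(k^{l-1})$ nodes. One node has weight at least $1/M_0$. Average $l$ orthogonal images of the rule, in which this node is sent to $e_1,\dots,e_l$. Set $M=l(M_0+1)$, and split each of these $l$ nodes into two copies, one of weight $1/M$. Q.E.D.

Let $\operatorname{saw}(y)=\lfloor y+\frac12\rfloor-y$. The *ray of mesh $h$* in direction $a$ consists of the points $((i-\frac12)h)^{1/l}a$, $i\ge1$, of norm at most $2$.

*Lemma 3:* For $\|\theta\|\le\frac12$, this ray contributes to $V(\theta)$ the amount
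$$h^{-1}P(\theta,a)+\operatorname{saw}\big(\sigma(\theta,a)/h\big)\,u^{\min}\big(s(\theta,a)a-\theta\big)+E.$$
Here $E=O(1)$ for all $h>0$, and $E=O(h^{1/l})$ as $h\to0$, uniformly in $\theta$ and $a$.

*Proof:* Let $F(v)=\psi(v^{1/l}a-\theta)$. Stieltjes integration by parts gives
$$\sum_{(i-1/2)h\le\sigma}F\big((i-\tfrac12)h\big)-\frac1h\int_0^\sigma F=\operatorname{saw}(\sigma/h)F(\sigma)-\int_0^\sigma\operatorname{saw}(v/h)F'(v)\,dv.$$
We have $F(\sigma)=u^{\min}(sa-\theta)$ and $F'=O(v^{1/l-1})$. So the last integral is $O(1)$, and its part over $[0,h]$ is $O(h^{1/l})$.

On $[h,\sigma]$, integrate by parts again. The function $\operatorname{saw}(v/h)$ has a primitive of size $O(h)$. Also $F''=O(v^{1/l-2})$ for $l\ge2$, and $F''=O(1)$ for $l=1$. This part is thus $O(h^{1/l})$ as well. Q.E.D.

*Theorem 2:* For all parameters, all large $N$, and $0<\Delta\le R^2/N$,
$$c\,\frac{N^l}{(\ln N)^{2l(l-1)}}\ \le\ W(N,\Delta)\ \le\ C\,N^l\Big(\ln\frac{NR^2}\Delta\Big)^l.$$
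The lower bound is attained by $N$ distinct points, with a regular minimum in each well.

*Proof:* **Lower bound.** Put $\nu=N/2^{l+1}$ and apply Lemma 2 with $k=\lceil\log_2\nu\rceil$. Let $L$ be a large constant integer, and set
$$\Lambda=LM,\qquad h=\Lambda M/\nu.$$
For $j\le l$, take $\Lambda$ copies of the ray of mesh $h$ in direction $e_j$. For $j>l$, take one ray of mesh $1/(\nu\omega_j)$ in direction $a_j$. This uses at most $2^l\nu+M+l\Lambda\le N$ points. Place the remaining points far away.

The main terms in Lemma 3 add up to $\nu\sum\omega_jP(\theta,a_j)=O(1)$. Write $\sigma_j=\sigma(\theta,e_j)$. For $\|\theta\|\le\delta_0$ we obtain
$$V(\theta)=\Lambda u^{\min}\Big[\sum_{j=1}^l\operatorname{saw}(\sigma_j/h)\,e_j+O\big(\|\theta\|+L^{-1}+h^{1/l}\big)\Big]. \tag{4}$$

Since $\sigma_j=1+l\theta_j+O(\|\theta\|^2)$, the vector $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_l)$ is a coordinate system near $\theta=0$. For a small constant $\delta$, it covers the cube $[1-\delta,1+\delta]^l$. On this cube, $\theta=O(\delta)$ and $\partial\theta/\partial\boldsymbol\sigma=l^{-1}(I+O(\delta))$.

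For $q\in\mathbb Z^l$, use the coordinates $y=\boldsymbol\sigma/h-q$ and let $D_q=\{\|y\|\le\frac14\}$. These sets are disjoint. As $h\to0$, at least $(\delta/h)^l$ of them lie in the cube. On such a set $\operatorname{saw}(\sigma_j/h)=-y_j$.

Along any smooth curve, the Lipschitz function $J$ has derivative $-2V^T\dot\theta$ almost everywhere. By (4), the corresponding gradient in the coordinates $y$ is
$$\frac{2\Lambda hu^{\min}}l\,(y+e),\qquad\|e\|=O(\delta+L^{-1}+h^{1/l}).$$
Choose $\delta$ and $L$ so that $\|e\|\le\frac1{16}$ for large $N$. Integration along a radius shows that $J$ on $\partial D_q$ exceeds its value at $y=0$ by at least
$$\frac{2\Lambda hu^{\min}}l\Big(\frac1{32}-\frac1{64}\Big)=\frac{L^2M^3u^{\min}}{32\,l\,\nu}.$$
This exceeds $2/N$ when $L$ is large. We have thus found at least $c(N/M^2)^l$ wells, where $M=O((\ln N)^{l-1})$.

A small perturbation of the data keeps their depths above $1/N$. By Proposition A1, it can be chosen so that the points are distinct and all local minima are regular.

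**Upper bound.** We use polynomial approximation, in the manner of Yomdin [13]. Since $w$ is analytic near $[0,1]$, there is a polynomial $\tilde w$ of degree $k=O(\ln(N/\Delta))$ with
$$|w-\tilde w|\le\min\{\Delta/(4N),\,u^{\min}/2\}\quad\text{on }[0,1].$$
The cost $\tilde J$ built from $\tilde w$ satisfies $|J-\tilde J|\le\Delta/4$.

Take finitely many disjoint wells of depth $\Delta$. For small $b\ne0$, each contains a local minimum of $\tilde J+b^T\theta$, necessarily with a nonempty active set $S$. Since $\tilde w(1)>0$, the argument of Section II-B shows that this minimum is a critical point of the polynomial $\tilde J_S+b^T\theta$.

By Sard's theorem, we may choose $b$ so that all critical points of these polynomials are nondegenerate. By Bézout's theorem there are at most $(2k+1)^l$ for each $S$. Now apply (3). Q.E.D.

### 3) Proof of item (C)

*Theorem 3:* (a) Let $\kappa\le1$.

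1. Each active set has at most one fixed point, and every interior fixed point is a regular minimum.
2. There are at most $\mathcal C(N,l)$ local minima. For $l\ge N-1$ this bound is $2^N-1$, and it is attained.
3. For almost every data set, SPCM converges linearly to a regular minimum from every initial point.
4. If $\kappa<1$, then for every data set and $0<\varepsilon<R/2$, the number of steps longer than $\varepsilon$ is $O(N^l\ln(NR/\varepsilon))$.

(b) Let $\kappa>1$. In every dimension there is a data set with an interior fixed point that is not a local minimum and attracts an open set of initial points. From these points, the number of steps longer than $\varepsilon$ is of order $\varepsilon^{-1/2}$. There are also data sets with two fixed points for one active set.

*Proof:* (a) We have $D\psi(z)\succ0$ for $\|z\|<R$. An open segment in $I_S$ lies strictly inside each defining ball, so $J_S$ is strictly convex on $I_S$. This proves the first statement and the upper bound in the second.

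For equality, take $x_i=Re_i$, $i\le N$, which span an affine space of dimension $N-1$. The centroid of any $n$ of them has squared distance $R^2(1-1/n)$ from those points and $R^2(1+1/n)$ from the others. Each of these $2^N-1$ centroids is an interior fixed point.

The third statement follows from the first, Theorem 1 and Proposition A1.

For the fourth, put $\eta=(1-\kappa)u^{\min}$ and $m_S=\min_{I_S}J_S$. On $I_S$ we have $A_S\succeq\eta|S|I$. If $S(\theta)=S$, strong convexity gives $J(\theta)-m_S\le\|V(\theta)\|^2/(\eta|S|)$. By (2),
$$J(T(\theta))-m_S\le(1-\eta)\big(J(\theta)-m_S\big).$$
This gap is at most $NR^2$ at the first visit to $S$, and it never increases. Once it is below $u^{\min}\varepsilon^2$, a step longer than $\varepsilon$ takes $J$ below $m_S$, after which $S$ cannot recur. So each $S$ accounts for $O(\ln(NR/\varepsilon))$ long steps, and (3) applies.

(b) Place the data on a line, so that $V(\theta)=\sum g(x_i-\theta)$ there, with $g$ odd. Since $\kappa>1$, the derivative $g'$ changes sign at some $r_c\in(0,R)$.

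The ratio $g''/g$ is not constant. Otherwise $g$ would be a sine function, and (1) would persist by analytic continuation up to the first positive zero of $w$. But the left side of (1) tends to $+\infty$ as $w\to0$. Hence there is $z\in(0,r_c)$ with $g''(z)/g(z)\ne g'''(0)/g'(0)$.

Take one point at $z$ and $n$ points at $-z_n$, where $ng(z_n)=g(z)$ and $z_n\to0$. Then $V(0)=0$, $V'(0)<0$, and
$$V''(0)=g''(z)-ng''(z_n)\longrightarrow g''(z)-g(z)g'''(0)/g'(0)\ne0.$$
Fix a large $n$. Add $n'$ points at each of $\pm r$, with $r_c<r<R$. This leaves $V(0)$ and $V''(0)$ unchanged and adds $-2n'g'(r)$ to $V'(0)$. Choose $n'$ and $r$ so that $V'(0)=0$.

Now $J$ has an inflection point at $0$, and $T(\theta)=\theta+c\theta^2+O(\theta^3)$ with $c\ne0$. On one side of $0$, the iterates satisfy $\theta^{(t)}\sim-1/(ct)$, with steps of order $t^{-2}$. In $\mathbb R^l$, the map $T$ sends a neighborhood of $0$ continuously into the line, so an open set is attracted. Finally, a slight change of $r$ splits the double zero of $V$ into two simple zeros. Q.E.D.

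*Remark 1:* The condition $\kappa<1$ appears in [4, Remark 5] as a sufficient condition for uniqueness. Part (b) shows that Lemma 7 and Theorem 2 of [4] fail for every $\kappa>1$. The proof of that lemma tests the Hessian form only on vectors near the fixed point, rather than on all directions.

The recommended setting in [4] is $p=\frac12$ and $\lambda=0.9\,\bar\gamma/(p(1-p)e^{2-p})$, where $\bar\gamma\le\gamma$. It gives $\kappa\ge8(1-\ln1.8)\approx3.3$.

### 4) Proof of item (D)

Let the data be independent with density $\rho$, and let $D$ be a closed ball. Assume that $\rho$ is positive and $C^1$ near $D+B_R$. Constants may now depend on $\rho$ and $D$. Let $\mathcal N$ be the number of local minima in $D$, and put
$$\bar V(\theta)=\int_{B_R}\psi(z)\rho(\theta+z)\,dz,\qquad\bar A(\theta)=\int_{B_R}D\psi(z)\rho(\theta+z)\,dz.$$
The population cost has gradient $-2\bar V$. Denote its Hessian by $2H$. Integration by parts gives
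$$\bar A=H+B,\qquad B(\theta)=\frac{u^{\min}}R\int_{\|z\|=R}zz^T\rho(\theta+z)\,dS\succ0. \tag{5}$$
The term $B$ comes from the jump of the weights at distance $R$.

*Theorem 4:* The following hold for all parameters as $N\to\infty$.

(a) Suppose that $\rho$ is constant on $D+B_R$. Let $\bar n=N\rho\operatorname{vol}(B_R)$, and let $\varsigma^2$ be the mean of $\|\psi\|^2/l$ over $B_R$. Then
$$\mathbb E\,\mathcal N\sim\operatorname{vol}(D)\Big(\frac{\bar n\,(u^{\min})^2}{2\pi\varsigma^2}\Big)^{l/2}.$$

(b) Suppose that $\bar V$ has a single zero $\theta_0$ in $D$, lying in its interior. If $\det H(\theta_0)\ne0$ and $\bar A(\theta_0)\succ0$, then
$$\mathbb E\,\mathcal N\longrightarrow\frac{\det\bar A(\theta_0)}{|\det H(\theta_0)|}.$$

*Proof:* We use the Kac–Rice method on each active set. With probability $1-O(e^{-cN})$, every $\theta\in D$ has at least six active points, as a finite covering of $D$ shows. By Proposition A1 and the uniform finiteness stated in the Appendix, there are almost surely $O(N^5)$ minima with fewer active points. These minima contribute $o(1)$ to the expectation.

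Write $n=|S(\theta)|$. Let $\mathcal N_b$ count the $\theta\in D$ with $n\ge6$, all $d_i\ne R^2$, $A(\theta)\succ0$ and $V(\theta)=b$. The area formula shows that the mean of $\mathbb E\,\mathcal N_b$ over $\|b\|<\varepsilon$ equals $\int_D\iota_\varepsilon$, where
$$\iota_\varepsilon(\theta)=\frac{\mathbb E\big[\det A\cdot\mathbf 1\{A\succ0,\ n\ge6,\ \|V\|<\varepsilon\}\big]}{\operatorname{vol}(B_\varepsilon)}.$$

The finitely many zeros of the $V_S$ move with translations of the data, so almost surely none lies on $\partial D$. By Proposition A1 and compactness, almost surely $\mathcal N_b=\mathcal N_0$ for all small $b$. For fixed $N$, uniform finiteness bounds $\mathcal N_b$. Therefore
$$\mathbb E\,\mathcal N_0=\lim_{\varepsilon\to0}\int_D\iota_\varepsilon. \tag{6}$$

Fix $\theta$, and let $\beta=\beta(\theta)$ be the probability that a point is active. Given the active set, its $n$ points are independent. Their terms in $V$ have mean $\mu=\bar V/\beta$ and a covariance $\Sigma$. Their terms in $A$ have mean $\bar A/\beta$.

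Split the active points into two halves. If an event $\mathcal E$ depends on one half, Proposition A2 applied to the other half gives
$$\Pr(\mathcal E,\ \|V\|<\varepsilon\mid n)\le Cn^{-l/2}\operatorname{vol}(B_\varepsilon)\Pr(\mathcal E\mid n). \tag{7}$$
In particular, $\iota_\varepsilon\le CN^{l/2}$. So (6) lies between the integrals of $\iota^-=\liminf_{\varepsilon\to0}\iota_\varepsilon$ and $\iota^+=\limsup_{\varepsilon\to0}\iota_\varepsilon$.

We combine (7) with Hoeffding's inequality in two ways. First, we discard the event that a half-average of $D\psi$ deviates from $\bar A/\beta$ by more than a small fixed amount. Proposition A2 then gives
$$\iota^\pm(\theta)=\det(\bar A/\beta)\,\mathbb E\big[n^{l/2}\varphi_\Sigma(\sqrt n\,\mu)\big]+o(N^{l/2}), \tag{8}$$
uniformly on compact sets where $\bar A\succ0$. Here $\varphi_\Sigma$ is the centered Gaussian density with covariance $\Sigma$.

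Second, if $\|V\|<n\|\mu\|/2$, then some half-average of $\psi$ deviates from $\mu$ by at least $\|\mu\|/2$. Since $n$ is binomial,
$$\iota^+(\theta)\le CN^{l/2}\big(e^{-cN\|\mu(\theta)\|^2}+e^{-cN}\big). \tag{9}$$

In case (a) we have $\mu=0$ and $\Sigma=\varsigma^2I$, while (5) gives $\bar A/\beta=u^{\min}I$. Integration of (8) proves the claim.

In case (b), substitute $\theta=\theta_0+t/\sqrt{N\beta(\theta_0)}$. Then $\sqrt n\,\mu\to-Ht/\beta$ in probability, with $H$ and $\beta$ evaluated at $\theta_0$. Also $\|\mu(\theta)\|\ge c\|\theta-\theta_0\|$ on $D$, so (9) justifies passing to the limit under the integral. The result is
$$\det(\bar A/\beta)\int_{\mathbb R^l}\varphi_\Sigma(Ht/\beta)\,dt=\frac{\det\bar A}{|\det H|}.$$
Q.E.D.

*Remark 2:* At a nondegenerate population minimum, the limit is $\det(I+H^{-1}B)>1$. More data therefore bring the duplicate minima closer together but do not eliminate them. If $\kappa\le1$, then $\bar A\succ0$ everywhere. In that case even nondegenerate population saddles and maxima retain a positive expected number of sample minima.

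## IV. On the local minima of the Epanechnikov mean shift algorithm

For $w\equiv1$, the map $T$ is flat-kernel mean shift, and $-J=\sum_i(R^2-d_i)_+$ is the unnormalized Epanechnikov estimate. The proofs of Theorems 2, 3(a) and 4 apply with $u^{\min}=1$ and $\kappa=0$. Lemma 1 is immediate here, since $V_S$ vanishes only at the centroid of $S$. In even dimensions, the logarithmic loss can be removed.

*Theorem 5:* For fixed even $l$, the largest number of modes of an Epanechnikov estimate on $N$ points of $\mathbb R^l$ is $\Theta(N^l)$. For fixed odd $l$, it is $N^l$ up to logarithmic factors. For $l\ge N-1$, it is exactly $2^N-1$.

*Proof:* Only the lower bound for even $l$ remains. Take $R=1$, and let $s_\pm$ be the roots of $s^2-2(a^T\theta)s+\|\theta\|^2-1$. Then $s(\theta,a)=s_+$ and $s(\theta,-a)=-s_-$. Since $l$ is even,
$$P(\theta,a)+P(\theta,-a)=\frac l{l+1}\big(s_+^{l+1}+s_-^{l+1}\big)a-\big(s_+^l+s_-^l\big)\theta.$$
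This expression is symmetric in the roots, so it is a polynomial in $a$ of degree at most $l+2$. An antipodally symmetric cubature rule of that degree makes the sum in Lemma 2 exactly zero. The construction of Theorem 2 now has $M=O(1)$ and gives $cN^l$ modes. Q.E.D.

## V. Conclusion

The jump in the degrees of compatibility, which makes SPCM sparse, also multiplies its local minima. Their number reaches $N^{l-o(1)}$ in the worst case. In expectation it is of order $N^{l/2}$ on uniform noise, and it tends to a constant above one at a nondegenerate cluster. The inequality $2R^2\le(1-p)\gamma$ decides whether every interior fixed point is a minimum.

Two questions remain open. We do not know whether a logarithmic loss in Theorem 2 is necessary. For $\kappa>1$ the minima are always finite in number, but our polynomial upper bound does not cover arbitrarily shallow ones.

## Appendix

We use two standard properties of globally subanalytic sets [14]. Finite-to-one maps in this class preserve dimension. Also, the number of isolated points of a fiber is uniformly bounded within each family (*uniform finiteness*). Both apply because $w$ is analytic near $[0,R^2]$.

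*Proposition A1:* For almost every data set and every nonempty $S$, each zero of $V_S$ in $I_S$ satisfies $\det A_S\ne0$ and $d_i\ne R^2$ for all $i$.

*Proof:* If $|S|=1$, the zero is a data point and the claim is clear. Otherwise, let $Z$ be the set of $(z_1,\dots,z_N)$ with $z_i\in B_R$ for $i\in S$ and $\sum_{i\in S}\psi(z_i)=0$. Data sets with a marked zero correspond to pairs $(\theta,z)\in\mathbb R^l\times Z$, through $x_i=\theta+z_i$.

Each $z_i$ with $i\in S$ is determined by the others up to two choices. Consider the part of $Z$ where some $\|z_j\|$ equals $R$ or the possible zero $r_c$ of $g'$. Solving for an index in $S\setminus\{j\}$ shows that this part has dimension less than $(N-1)l$. Its translates form a null set.

The rest of $Z$ is a manifold of dimension $(N-1)l$. There, the map $(\theta,z)\mapsto(x_i)$ is singular exactly when $A_S$ is singular. Sard's theorem completes the proof. Q.E.D.

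*Proposition A2:* Let $z_1,z_2,\dots$ be independent, with density proportional to $\rho(\theta+z)$ on $B_R$. For $n\ge3$, the sum $\sum_{i\le n}\psi(z_i)$ has a continuous density $q_n\le Cn^{-l/2}$. Uniformly in $v\in\mathbb R^l$ and $\theta\in D$,
$$n^{l/2}q_n(v)-\varphi_\Sigma\big((v-n\mu)/\sqrt n\big)\longrightarrow0.$$

*Proof:* The determinant of $D\psi$ vanishes on at most one sphere, and only to first order. Hence $|\det D\psi|^{-1/2}$ is integrable. As $\psi$ is at most two-to-one, the density of $\psi(z_1)$ is bounded in $L^{3/2}$, uniformly in $\theta$. By the Hausdorff–Young inequality, its characteristic function $\phi_\theta$ is uniformly bounded in $L^3$. Fourier inversion therefore applies for $n\ge3$.

These densities form a compact subset of $L^1$. So $|\phi_\theta|$ is uniformly below one outside any neighborhood of the origin, and that region contributes an exponentially small amount to the inversion integral.

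The summands are bounded and $\Sigma$ is uniformly nonsingular. Thus, near the origin,
$$e^{-i\xi^T\mu}\phi_\theta(\xi)=\exp\big(-\tfrac12\xi^T\Sigma\xi+O(\|\xi\|^3)\big)$$
uniformly in $\theta$. Rescaling $\xi$ by $\sqrt n$ and using dominated convergence gives both claims. Q.E.D.

*Theorem A1 (Ax [15]):* Let $y_1,\dots,y_r$, $r\ge1$, be analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.
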